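# When do effects typically reveal their causes? Delay reconstruction and Granger faithfulness in dynamical networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two widely used approaches to causal discovery from time series make opposite assumptions. Granger causality assumes that a cause carries information that is absent from the past of the other variables. Cross mapping assumes that a cause can be reconstructed from its effects. We determine when these assumptions are typical, both topologically and measure-theoretically. We consider discrete-time networks with states in the line or the circle. Each node is updated by a time-invariant $C^r$ function of its own state, its parents' states and, at prescribed nodes, private noise with a density.

First, if a node has $d$ ancestors (counting itself) and none is noisy, then typically $2d+1$ consecutive observations of it determine their current state, on every trajectory. This is the injectivity part of Takens' theorem for an arbitrary network. Second, with noise, the series of a set $C$ typically determines a graphically defined closure $[C]$, almost surely, from a finite window, and in all stationary regimes at once. On the circle with uniform noise this criterion is exact, even if the entire series is available. Third, we classify the edges by whether Granger causality detects them. In particular, it typically misses every edge out of a noiseless node with a noiseless child. In contrast, conditioning on a single time step typically identifies the graph, provided that $r\ge2$, the noise is bounded and every node has a noisy ancestor.

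## 1 Introduction

Suppose that the nodes of a directed graph $G$ carry variables that evolve in time, and that we want to learn about $G$ from a stationary recording. Following Granger (1969), one may declare $b$ a cause of $a$ if the past of $b$ improves the prediction of $a$ from the past of all other variables. This finds every edge only under a faithfulness assumption. Following Sugihara et al. (2012), one may instead declare $b$ a cause of $a$ if the state of $b$ can be computed from the series of $a$. This is *convergent cross mapping*, and it relies on the kind of deterministic relation that violates faithfulness. Butler et al. (2026) review both approaches.

Both assumptions are defended by saying that they are typical. For faithfulness, Boeken, Forré and Mooij (2024) prove that the faithful Bayesian networks over a given acyclic graph form an open and dense set. For cross mapping, the usual reference is the following result.

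**Theorem (Takens, 1981).** *Let $M$ be a compact manifold of dimension $d$. For a generic pair of a $C^2$ diffeomorphism $F$ of $M$ and a $C^2$ function $\psi:M\to\mathbb R$, the map $x\mapsto(\psi(x),\psi(Fx),\dots,\psi(F^{2d}x))$ is an embedding.*

Neither result covers a dynamical network. Boeken et al. perturb every Markov kernel separately, which makes every variable noisy. In a dynamical network the same mechanism acts at all times, and some nodes may have no noise of their own. Moreover, the stationary law may be singular, non-unique and discontinuous in the mechanisms. Takens perturbs the whole map and the observation function, whereas a network fixes both the pattern of interactions and the observed coordinate. His theorem also has no noise.

We fix the graph and the set of noisy nodes, and perturb only the mechanisms. States are scalar, and every node depends on its own previous state. Call a set $Z$ of nodes *masked* if its noiseless members that have a parent outside $Z$ can be reached from noisy nodes by disjoint paths running outside $Z$. Every set $C$ has a smallest masked superset $[C]$. Our main result, Theorem 5.1, says:

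> **For typical mechanisms and in every stationary regime, a finite window of the series of $C$ almost surely determines the state of $[C]$. On the circle with uniform noise, no node outside $[C]$ has this property, even if the whole series is given.**

For a single node $c$, the closure consists of all ancestors of $c$ if none of them is noisy, and of $c$ alone otherwise. In the first case we also obtain a statement about every trajectory, with Takens' number $2d+1$ of observations (Theorem 4.1). Several series together can reconstruct a noisy cause.

For Granger causality there are three kinds of edges (Theorem 6.2). Under bounded noise, edges out of noisy nodes are typically detected. Edges out of a noiseless node with a noiseless child are typically missed. For the remaining edges, on the circle with uniform noise, neither outcome is typical. The failure is due to the length of the past that is conditioned on. If the mechanisms are $C^2$, the noise is bounded and every node has a noisy ancestor, then conditioning on one time step typically recovers $G$ (Theorem 6.3).

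There is a large literature on delay reconstruction. Aeyels (1981) proved a result close to that of Takens. Sauer, Yorke and Casdagli (1991) gave a measure-theoretic version, and Takens (2002) treated non-invertible maps. Barański, Gutman and Śpiewak (2020) showed that about half as many observations suffice almost surely, for a fixed map, a fixed measure and a typical observation function. Stark (1999) and Stark et al. (2003) treat forced and stochastic systems, where in the stochastic case the reconstruction depends on the realised noise. In our results the noise is unobserved.

The results closest to Theorem 4.1 are the following. Joly (2012) proves generic observability properties of networks of noiseless differential equations. Cummins, Gedeon and Spendlove (2015) analyse what state space reconstruction can reveal about a deterministic interaction graph. Navarrete and Viswanath (2020) observe a fixed coordinate of an unstructured diffeomorphism of $\mathbb R^d$. They obtain an embedding from $4d+2$ observations, and suggest that $2d+1$ should suffice. We obtain injectivity from $2d+1$ observations for every graph, perturbing all mechanisms, but we do not prove immersivity.

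Disjoint-path conditions are familiar from structured linear systems (Dion, Commault and van der Woude, 2003). The benefit of having more outputs than inputs appears in Anderson and Deistler (2008) for linear systems, and in Gauthier and Kupka (1996) for nonlinear systems with known inputs. It is well known that determinism creates additional independencies (Geiger, Verma and Pearl, 1990) and can mislead Granger causality (Peters, Janzing and Schölkopf, 2017). Ohkubo (2026) proposes a version of cross mapping for stochastic systems based on conditional moments. We know of no earlier criterion for nonlinear networks with unobserved noise that covers all stationary laws.

Our sufficiency proofs rest on a counting principle: finitely many evaluations of typical mechanisms involve at least as many distinct values as there are evaluations. Inequalities of this form, and the notion of a self-sufficient set that underlies Section 5.1, come from model theory (Hrushovski, 1993; Zilber, 2002). Here they replace the usual case analysis of periodic and overlapping orbits.

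Section 2 introduces the model and the closure, and Section 3 proves the counting principle. Sections 4 and 5 treat reconstruction without and with noise. Section 6 concerns Granger causality, and Section 7 discusses the implications.

## 2 Technical prerequisites

Let $G$ be a directed graph on a finite set $V$, with $n=|V|$. Cycles are allowed, but loops are not. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ for its *family*, and $\mathrm{an}(v)$ for its ancestors, including $v$. For a set $R$, $\mathrm{fa}(R)$ is the union of the families of its members. We fix a set $N\subseteq V$ of *noisy* nodes and call the others *noiseless*.

Let $\mathbb X$ be either $\mathbb R$ or the circle $\mathbb T=\mathbb R/\mathbb Z$. A *trajectory* is a sequence $x(t)\in\mathbb X^V$ that satisfies
$$
x_v(t+1)=\begin{cases}f_v\big(x_{\mathrm{fa}(v)}(t),\,e_v(t+1)\big),&v\in N,\\ f_v\big(x_{\mathrm{fa}(v)}(t)\big),&v\notin N,\end{cases}\tag{1}
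$$
for some noise entries $e_v(t)\in\mathbb X$.

Fix $1\le r\le\infty$. Let $\mathcal F$ be the space of tuples $f=(f_v)_{v\in V}$ of $\mathbb X$-valued $C^r$ maps as in (1). Let $\mathcal H$ be the space of tuples of real-valued $C^r$ functions on the same domains. Both carry the topology of locally uniform convergence of the functions and their derivatives up to order $r$. Then $\mathcal F$ is Polish, and $\mathcal H$ is a separable Fréchet space that acts on $\mathcal F$ by addition.

For each $v\in N$ fix a probability density $\rho_v$ on $\mathbb X$. The noise is *bounded* if these densities have compact support.

**Definition 2.1.** A *stationary solution* of $f$ is a stationary process $(X(t),E(t))_{t\in\mathbb Z}$ satisfying (1), such that $E(t+1)$ has density $\prod_{v\in N}\rho_v$ and is independent of $(X(s),E(s))_{s\le t}$.

Stationary solutions correspond to the invariant measures of a Markov chain, and their ergodic components are again stationary solutions. On the circle they always exist, by the Krylov–Bogolyubov theorem. For $N=\emptyset$ they correspond to the invariant probability measures of the map $f$.

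**Definition 2.2.** A subset of $\mathcal F$ is *typical* if it contains a $G_\delta$ set $\mathcal G$ with the following property. For every $f\in\mathcal F$ and every centred Gaussian measure $\gamma$ on $\mathcal H$ with full support, $f+h\in\mathcal G$ for $\gamma$-almost every $h$.

Such measures $\gamma$ exist, so typical sets are dense and comeager. For $\mathbb X=\mathbb R$ they are also prevalent in the sense of Hunt, Sauer and Yorke (1992). Countable intersections of typical sets are typical.

We now define the closure. For $Z\subseteq V$, let $Q(Z)$ be the set of noiseless nodes $q$ with $\mathrm{fa}(q)\subseteq Z$. An *entrance* of $Z$ is a noiseless node of $Z$ with a parent outside $Z$.

**Definition 2.3.** A set $Z$ is *masked* if there are vertex-disjoint directed paths, one to each entrance, each of which starts at a noisy node and meets $Z$ only in its last node. A set $Z\supseteq C$ is *overdetermined by $C$* if every non-empty $K\subseteq Z\setminus C$ meets the families of more than $|K|$ nodes of $Q(Z)$.

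The next lemma is a form of the decomposition of Dulmage and Mendelsohn (1958).

**Lemma 2.4.** *Every $C\subseteq V$ has a smallest masked superset $[C]$, and $[C]$ is overdetermined by $C$.*

*Proof.* We first show that $Z$ is masked if and only if
$$
|R|\le|\mathrm{fa}(R)\setminus Z|\quad\text{for all }R\subseteq V\setminus(N\cup Q(Z)).\tag{2}
$$
The set $V\setminus(N\cup Q(Z))$ consists of the entrances and the noiseless nodes outside $Z$. By Hall's theorem, (2) holds if and only if this set admits an injection $\iota$ with $\iota(q)\in\mathrm{fa}(q)\setminus Z$.

Given the paths, let $\iota(q)$ be the predecessor of $q$ if $q$ lies on a path, and $q$ otherwise. Conversely, given $\iota$, iterate it from each entrance until a noisy node is reached. Since $\iota$ is injective and no entrance lies in its range, no node is visited twice, either within one sequence or by two of them. Reversing the sequences gives the paths.

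Next, start from $Z=C$, which is trivially overdetermined by $C$. If (2) fails, take an inclusion-minimal violating set $R$ and put $U=\mathrm{fa}(R)\setminus Z\ne\emptyset$. For non-empty $K\subseteq U$, the nodes of $R$ whose families miss $K$ form a proper subset of $R$. By minimality there are at most $|U|-|K|$ of them. As $|R|>|U|$, more than $|K|$ nodes of $R$ have families that meet $K$.

It follows that $Z\cup U$ is overdetermined by $C$. Indeed, one splits a given $K$ into $K\cap Z$ and $K\cap U$, and uses the disjoint subsets $Q(Z)$ and $R$ of $Q(Z\cup U)$. Repeating this step, we reach a set $Z$ that is both masked and overdetermined by $C$.

Finally, let $Z'\supseteq C$ be masked, and suppose that $K=Z\setminus Z'$ is non-empty. The nodes of $Q(Z)$ whose families meet $K$ form a set $R$ with $|R|>|K|$ and $\mathrm{fa}(R)\setminus Z'\subseteq K$. This contradicts (2) for $Z'$. Hence $Z\subseteq Z'$. ∎

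**Example 2.5.**

a) If $c$ has a noisy ancestor, then $\{c\}$ is masked and $[\{c\}]=\{c\}$. Otherwise no ancestor of $c$ can be an entrance of a masked set, so $[\{c\}]=\mathrm{an}(c)$.

b) Let $c_1\leftarrow u\to c_2$, with only $u$ noisy. One noisy node cannot mask two entrances, so $u\in[\{c_1,c_2\}]$.

c) Add a noiseless node $w$ to b). With an edge $w\to c_1$ we have $w\in[\{c_1,c_2\}]$. With an edge $w\to u$ instead, $w\notin[\{c_1,c_2\}]$.

## 3 Coincidences of typical mechanisms

We begin with a version of the standard fact that more equations than unknowns typically have no solution.

**Lemma 3.1.** *Let $k<m$, and let $\Phi(f,y,w)$ be a continuous map from $\mathcal F\times\mathbb X^k\times\mathbb X^j$ to a product of $m$ lines or circles. Suppose that $\partial_y\Phi$ and the directional derivative $\partial_f\Phi(f,y,w)h$ exist and are jointly continuous in all their arguments, the latter being linear in $h\in\mathcal H$. Call a zero of $\Phi$ regular if $h\mapsto\partial_f\Phi(f,y,w)h$ is onto $\mathbb R^m$.*

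*Then for typical $f$, the set of $w$ for which some $(f,y,w)$ is a regular zero is Lebesgue null. For $j=0$ this means that there is no regular zero.*

*Proof.* The set of regular zeros is the intersection of a closed set and an open set. It is therefore a countable union of closed sets, on each of which $(y,w)$ stays in a compact set. The projections $B_i$ of these sets to $\mathcal F\times\mathbb X^j$ are closed. Their sections $B_i(f)$ lie in a compact set that does not depend on $f$, so $f\mapsto\mathrm{Leb}(B_i(f))$ is upper semicontinuous. Hence the $f$ that satisfy the conclusion form a $G_\delta$ set.

Fix $f$ and $\gamma$ as in Definition 2.2, and let $(h_i)$ be an orthonormal basis of the Cameron–Martin space of $\gamma$. Its span is dense in $\mathcal H$. For each $l$, a sample from $\gamma$ can be written as $\sum_{i\le l}\xi_ih_i+h'$, with $\xi$ standard normal in $\mathbb R^l$ and independent of $h'$ (Bogachev, 1998, Sections 3.5 and 3.6).

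Call a zero *$l$-regular* if $\partial_f\Phi$ maps the span of $h_1,\dots,h_l$ onto $\mathbb R^m$. By density, every regular zero is $l$-regular for some $l$. For fixed $h'$ and $w$, the pairs $(\xi,y)$ that give $l$-regular zeros form a $C^1$ manifold of dimension $l+k-m<l$. Its projection to $\xi$ is Lebesgue null. Fubini's theorem and a union over $l$ finish the proof. ∎

A *value* is a pair $(v,y)\in V\times\mathbb X$. An *evaluation* is a pair $(v,u)$ with $u$ in the domain of $f_v$. The values of this evaluation are its inputs $(w,u_w)$, $w\in\mathrm{fa}(v)$, and its output $(v,f_v(u))$. The noise coordinate is not counted as a value. The input $(v,u_v)$ is the *base* of the evaluation. For a set $F$ of evaluations, $\mathrm{val}(F)$ denotes the set of all their values.

Given an array $e=(e_v(t))_{v\in N,\,t\in\mathbb Z}$, an evaluation $(v,u)$ is *admissible* if $v$ is noiseless, or if the noise coordinate of $u$ is one of the $e_v(t)$. We call $(f,e)$ *sparse* if
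$$
|F|\le|\mathrm{val}(F)|\quad\text{for every finite set $F$ of admissible evaluations.}\tag{3}
$$

**Lemma 3.2.** *For typical $f$, the pair $(f,E)$ is almost surely sparse whenever the entries of $E$ are independent and have densities. In particular, (3) holds for all finite sets of evaluations at noiseless nodes.*

*Proof.* A violation of (3) consists of $m$ distinct evaluations $(v_i,u_i)$. They involve $k<m$ values, which we list as $y\in\mathbb X^k$, and $j$ noise entries, which we list as $w\in\mathbb X^j$. The *pattern* of the violation records the nodes $v_i$, and which coordinate of $y$ or $w$ occupies each input and output position. There are countably many patterns.

For a given pattern, let $\Phi_i(f,y,w)$ be $f_{v_i}$ at the prescribed inputs, minus the prescribed output. The violation is a zero of $\Phi$. There we have $\partial_f\Phi\,h=(h_{v_i}(u_i))_{i\le m}$, which is onto because the evaluations are distinct.

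By Lemma 3.1, for typical $f$ and every pattern, only a Lebesgue null set of $w$ allows a violation. Each of the countably many choices of $j$ distinct entries of $E$ avoids this set almost surely. ∎

We write $\mathcal F_0$ for the typical set of Lemma 3.2. It does not depend on the noise densities.

## 4 Noiseless networks

We first consider a node that noise cannot reach. Here no exceptional set of trajectories is needed.

**Theorem 4.1.** *Let $c$ have no noisy ancestor, and let $d=|\mathrm{an}(c)|$. For typical $f$, any two trajectories with $x_c(t)=x'_c(t)$ for $t=0,\dots,2d$ satisfy $x_{\mathrm{an}(c)}(t)=x'_{\mathrm{an}(c)}(t)$ for all $t\ge2d-1$.*

*Proof.* Let $f\in\mathcal F_0$. We may assume that $V=\mathrm{an}(c)$.

Let $m_v(t)$ be the number of distinct elements among $x_v(s),x'_v(s)$ with $0\le s<t$. Let $a_v(t)$ be the number of distinct elements among $x_{\mathrm{fa}(v)}(s),x'_{\mathrm{fa}(v)}(s)$ with $0\le s<t$. Put
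$$
\nu_v(t)=m_v(t+1)-m_v(t),\qquad\alpha_v(t)=a_v(t+1)-a_v(t),\qquad\varepsilon_v(t)=a_v(t)-m_v(t).
$$
Thus $\nu_v(t)\le2$ counts the new states of $v$ at time $t$, and $\alpha_v(t)$ counts the new arguments of $f_v$. Distinct new states of a family member give distinct new arguments, so
$$
\alpha_v(t)\ge\nu_w(t)\quad\text{for all }w\in\mathrm{fa}(v).\tag{4}
$$
Taking $w=v$ shows that $\varepsilon_v$ is non-decreasing, and $\varepsilon_v(0)=0$.

Let $A$ be a set of nodes that contains the parents of its members. The evaluations at nodes of $A$ before time $t$ involve only states of $A$ up to time $t$. So (3) gives $\sum_{v\in A}a_v(t)\le\sum_{v\in A}m_v(t+1)$, that is,
$$
\sum_{v\in A}\varepsilon_v(t)\le\sum_{v\in A}\nu_v(t).\tag{5}
$$

We claim that if $x_c(t)=x'_c(t)$ and $x(t)\ne x'(t)$, then $\sum_v\varepsilon_v(t+1)>\sum_v\varepsilon_v(t)$. Suppose not. Then $\alpha_v(t)=\nu_v(t)$ for every $v$. Following a directed path from a node of disagreement to $c$, we find a node $v$ with
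$$
x_v(t)=x'_v(t),\qquad x_{\mathrm{fa}(v)}(t)\ne x'_{\mathrm{fa}(v)}(t).\tag{6}
$$
If this common state of $v$ were new, we would have $\nu_v(t)=1$ and $\alpha_v(t)=2$. Hence $\nu_v(t)=0$. By (4) and $\alpha=\nu$, it follows that $\nu_w(t)=0$ for all $w\in\mathrm{an}(v)$.

Now (5) with $A=\mathrm{an}(v)$ gives $\varepsilon_v(t)=0$, and therefore $\varepsilon_v(t+1)=0$. But (6) exhibits two arguments with the same $v$-coordinate, so $\varepsilon_v(t+1)\ge1$. This proves the claim.

If $x(t)\ne x'(t)$ for all $t\le2d-1$, the claim gives $\sum_v\varepsilon_v(2d)\ge2d$. Since $\nu_c(2d)\le1$, inequality (5) bounds the same sum by $2d-1$. So the trajectories meet by time $2d-1$, and they agree from then on. ∎

If the update map on $\mathrm{an}(c)$ is injective, the two trajectories also agree at time $0$. The delay map is then injective, and it is a topological embedding of every compact set.

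Without injectivity, the state at time $2d$ is still a continuous function of the $2d+1$ observations, as long as the initial state ranges over a compact set. This holds because a continuous surjection between compact metric spaces is a quotient map.

**Remark 4.2.** The proof uses at most $4d$ evaluations per node, and polynomials of degree less than $4d$ interpolate at $4d$ points. For $\mathbb X=\mathbb R$, the dimension count in Lemma 3.1 therefore also gives the conclusion for Lebesgue-almost every perturbation of any given $f$ by such polynomials.

## 5 Networks with noise

We now allow any set of noisy nodes and any set of observed nodes.

**Theorem 5.1.** *Let $C\subseteq V$ and $\ell=|[C]\setminus C|+1$.*

*a) For typical $f$ there is a Borel map $g$ such that every stationary solution satisfies*
$$
X_{[C]}(0)=g\big(X_C(0),\dots,X_C(\ell)\big)\quad\text{almost surely.}
$$
*Neither the typical set nor $g$ depends on the noise densities.*

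*b) Let $\mathbb X=\mathbb T$, let the noise be uniform, and let $v\notin[C]$. There is a non-empty open set of $f\in\mathcal F$, each of which has an ergodic stationary solution in which $X_v(0)$ is not almost surely a measurable function of $(X_C(t))_{t\in\mathbb Z}$.*

We prove a) in Section 5.1 and b) in Section 5.2. Together with Example 2.5 a), the theorem settles the case of a single series.

**Corollary 5.2.** *Let $\mathbb X=\mathbb T$, let the noise be uniform, and let $v\ne c$. The following are equivalent:*

*(i) For typical $f$, in every ergodic stationary solution, $X_v(0)$ is almost surely a measurable function of the series of $c$.*

*(ii) The node $v$ is an ancestor of $c$, and no ancestor of $c$ is noisy.*

*In that case $|\mathrm{an}(c)|+1$ consecutive observations suffice.*

### 5.1 The closure is typically determined

The idea is that each coincidence along a trajectory uses up one of the $n$ degrees of freedom of its initial state. In a stationary process, a coincidence that occurs once occurs infinitely often. The only way to avoid a contradiction is for the same coincidence to recur on a periodic orbit, but a periodic orbit has no degrees of freedom left.

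For a realisation of a stationary solution, let $\mathcal A$ be the set of all values $(v,X_v(t))$, $t\in\mathbb Z$. Let $\mathcal E$ be the set of all evaluations that occur in (1) along the realisation. The base map $\mathcal E\to\mathcal A$ is onto.

**Lemma 5.3.** *Let $f\in\mathcal F_0$. In every stationary solution, almost surely:*

*(i) distinct evaluations in $\mathcal E$ have distinct bases;*

*(ii) every finite set $F$ of evaluations at noiseless nodes with $F\cap\mathcal E=\emptyset$ satisfies*
$$
\delta(F):=|F|-|\mathrm{val}(F)\setminus\mathcal A|\le0.
$$

*Proof.* We work on the shift-invariant event of probability one on which $(f,E)$ is sparse and the noise entries are distinct.

*Step 1: both statements hold up to an error $n$.* Let $\mathcal E_T$ consist of the evaluations with inputs at times $-T\le t<T$. Then $\mathcal A_T=\mathrm{val}(\mathcal E_T)$ consists of the values at times $-T\le t\le T$.

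All but at most $n$ elements of $\mathcal A_T$ are bases of evaluations in $\mathcal E_T$, and $|\mathcal E_T|\le|\mathcal A_T|$ by (3). Letting $T\to\infty$ gives
$$
\sum_{a\in\mathcal A}\big(\#\{\text{evaluations in $\mathcal E$ with base }a\}-1\big)\le n.\tag{7}
$$
Likewise, all but at most $n$ elements of $\mathcal A_T$ are outputs, so $|\mathcal A_T|\le|\mathcal E_T|+n$. For $F$ as in (ii) and large $T$, applying (3) to $F\cup\mathcal E_T$ gives
$$
|F|+|\mathcal E_T|\le|\mathrm{val}(F)\setminus\mathcal A|+|\mathcal A_T|.
$$
Hence $\delta(F)\le n$.

*Step 2: periodic nodes.* Let $P$ be the set of nodes $v$ such that $\mathrm{an}(v)$ contains no noisy node and $X_{\mathrm{an}(v)}(t)$, $t\in\mathbb Z$, takes finitely many states. Let $\mathcal A_P$ and $\mathcal E_P$ be the parts of $\mathcal A$ and $\mathcal E$ at nodes of $P$. These sets are finite, and $\mathrm{val}(\mathcal E_P)=\mathcal A_P$ because $P$ contains the parents of its members. By (3), the surjective base map $\mathcal E_P\to\mathcal A_P$ is a bijection.

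We claim that $v\in P$ whenever $X_v(t)$ stays in a finite set along a set of times that is unbounded below. By (7), only finitely many evaluations occur at $v$ along those times. Since the noise entries are distinct, $v$ is noiseless. Moreover, each parent of $v$ stays in a finite set along the same times.

By induction the same holds for all ancestors of $v$. So $\mathrm{an}(v)$ evolves by a deterministic map, and it visits one state at arbitrarily early times. That state is periodic, and $X_{\mathrm{an}(v)}(t)$ lies on its orbit for all $t$. This proves the claim.

We also use that a stationary random subset of $\mathbb Z$ is almost surely empty or unbounded below. Indeed, the events that its minimum equals $t$ are disjoint and have equal probability.

*Step 3: proof of (i).* By (7), the values that are the base of several evaluations in $\mathcal E$ form a finite set $B$. This set is unchanged by time shifts, so $\{t:(v,X_v(t))\in B\}$ is a stationary random set. If it is non-empty, then almost surely $v\in P$ by Step 2. But the base map is injective on $\mathcal E_P$. Hence $B=\emptyset$.

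*Step 4: proof of (ii).* The function $\delta$ is integer-valued and bounded above, and it satisfies
$$
\delta(F\cup F')+\delta(F\cap F')\ge\delta(F)+\delta(F').
$$
So its maximum is attained, and the maximisers are closed under intersection. Since they are finite sets, there is a least maximiser $F^*$. It depends only on $\mathcal A$ and $\mathcal E$, and is therefore unchanged by time shifts.

A value belongs to $\mathrm{val}(F^*)$ exactly when it belongs to $\mathrm{val}(F)$ for every maximiser $F$. So the event $(v,X_v(t))\in\mathrm{val}(F^*)$ is a Boolean combination of analytic sets, and is universally measurable. The times at which it occurs form a stationary random set.

Step 2 now gives $\mathrm{val}(F^*)\cap\mathcal A\subseteq\mathcal A_P$ almost surely. Applying (3) to $F^*\cup\mathcal E_P$ yields
$$
|F^*|+|\mathcal E_P|\le|\mathrm{val}(F^*)\setminus\mathcal A|+|\mathcal A_P|.
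$$
As $|\mathcal E_P|=|\mathcal A_P|$, we obtain $\delta(F^*)\le0$. ∎

*Proof of Theorem 5.1 a).* Let $f\in\mathcal F_0$, and put $Z=[C]$ and $U=Z\setminus C$. Fix a realisation that satisfies the conclusions of Lemma 5.3. Let $x'$ be any trajectory, with arbitrary noise entries, such that $x'_C(t)=X_C(t)$ for $0\le t\le\ell$. We show that $x'_Z(0)=X_Z(0)$.

For $0\le t\le\ell$, let $K_t$ be the set of $u\in Z$ whose value $(u,x'_u(t))$ is not in $\mathcal A$ and does not occur in $x'$ at a time $0\le s<t$. Then $K_t\subseteq U$.

For $t<\ell$, let $F_t$ be the set of evaluations $(q,x'_{\mathrm{fa}(q)}(t))$, $q\in Q(Z)$, that are not in $\mathcal E$ and do not occur in $x'$ at a time $0\le s<t$. Every $q\in Q(Z)$ whose family meets $K_t$ contributes to $F_t$. By Lemma 2.4,
$$
|F_t|\ge|K_t|+1\quad\text{if }K_t\ne\emptyset.\tag{8}
$$

Suppose that $F_0\ne\emptyset$. Then the inequality in (8) holds at $t=0$, whether or not $K_0$ is empty. Let $\tau$ be the first time in $\{1,\dots,\ell\}$ with $K_\tau=\emptyset$, or $\tau=\ell$ if there is none.

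The disjoint union $F=F_0\cup\dots\cup F_{\tau-1}$ has at most $\sum_{t\le\tau}|K_t|$ values outside $\mathcal A$. Therefore
$$
\delta(F)\ge\tau-|K_\tau|>0,
$$
because either $K_\tau=\emptyset$ or $\tau=\ell>|U|$. This contradicts Lemma 5.3 (ii). Hence $F_0=\emptyset$, which means that $(q,x'_{\mathrm{fa}(q)}(0))\in\mathcal E$ for every $q\in Q(Z)$.

Now let $K=\{u\in Z:x'_u(0)\ne X_u(0)\}\subseteq U$, and suppose that $K\ne\emptyset$. It meets the families of more than $|K|$ nodes of $Q(Z)$, so one such node $q$ lies outside $K$. Then $(q,x'_{\mathrm{fa}(q)}(0))$ and $(q,X_{\mathrm{fa}(q)}(0))$ are distinct elements of $\mathcal E$ with the same base. This contradicts Lemma 5.3 (i), so $K=\emptyset$.

Finally, as $x'$ ranges over all trajectories, the pairs $\big((x'_C(t))_{0\le t\le\ell},\,x'_Z(0)\big)$ form a $\sigma$-compact relation. It has a Borel selection $g$ (Kechris, 1995, Theorem 18.18), which depends only on $f$ and $C$. By the above, $g$ almost surely returns $X_Z(0)$. ∎

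### 5.2 Nothing outside the closure is typically determined

We construct a linear system on the torus in which $v$ hides one random bit per time step from $[C]$. We then show that a small perturbation cannot reveal most of these bits.

*Proof of Theorem 5.1 b).* Let $Z=[C]$, and choose paths as in Definition 2.3. Define $f^0\in\mathcal F$ as follows.

- On each path $u_0\to\dots\to u_k$, put $f^0_{u_0}=e_{u_0}$ and $f^0_{u_i}=\lambda_ix_{u_{i-1}}$ for $i\ge1$. Here $\lambda_i=2$ if $u_{i-1}=v$, and $\lambda_i=1$ otherwise.
- For $z\in Z\cap N$, put $f^0_z=e_z$.
- If $v$ lies on no path, put $f^0_v=2x_v$.
- Let all other mechanisms be zero.

Let $\eta=1/(200n^2)$. Our open set consists of all $f=f^0+h$ with $\sup|h_u|<\eta$ and $\sup\|\nabla h_u\|_1<\eta$ for every $u$.

For $T\ge1$, let $\mathcal W$ be the torus of all arrays $w=(x(0),\dots,x(T),e(1),\dots,e(T))$. Its dimension is at most $3nT$. Let $\mathbb P_f$ be the law on $\mathcal W$ of the trajectory of $f$ when the initial state and the noise are independent and uniform.

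Let $D$ consist of $Z\cap N$ and the entrances of $Z$, and put
$$
Y=\big(x_Z(0),x_D(1),\dots,x_D(T)\big).
$$
Since $Z\setminus D=Q(Z)$, the states $x_Z(0),\dots,x_Z(T)$ of a trajectory of $f$ are functions of $Y$.

*Step 1: the linear system.* Under $\mathbb P_{f^0}$, the conditional law of $x_v(t)$ given $Y$ and $x_v(t+1),\dots,x_v(T)$ is invariant under adding $1/2$.

To see this, suppose first that $v$ lies on a path. Then $x_v(t)$ is a copy of one noise entry or initial coordinate, and we add $1/2$ to that entry. The next node on the path doubles $x_v(t)$ and is unaffected. If $v$ lies on no path, we add $2^{-t-1}$ to $x_v(0)$. In both cases the law, $Y$ and the later states of $v$ are preserved, while $x_v(t)$ moves by $1/2$.

Let $\psi_0,\dots,\psi_{T-1}$ be measurable $\mathbb T$-valued functions of $Y$. Of two antipodal points, at least one has distance at least $1/4$ from $\psi_t$. So, revealing $x_v$ backwards in time, each event $\mathrm{dist}(x_v(t),\psi_t)\ge1/4$ has conditional probability at least $1/2$. The Azuma–Hoeffding inequality gives
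$$
\mathbb P_{f^0}\Big(\#\{t<T:\mathrm{dist}(x_v(t),\psi_t)\ge\tfrac14\}\le\tfrac T4\Big)\le e^{-T/8}.\tag{9}
$$

*Step 2: comparison with the perturbed system.* Let $R_f(w)\in\mathbb T^{nT}$ be the array of residuals in (1), left side minus right side. Then $R_f=R_{f^0}-\hat h$, where $\hat h(w)\in\mathbb R^{nT}$ lists the corresponding evaluations of $h$.

The linear lift of $R_{f^0}$ has a right inverse $L$, of operator norm at most $n$ for the maximum norm, whose range vanishes on the coordinates of $Y$. Given real residuals $\sigma_u(t)$, $1\le t\le T$, it is defined by the following rules, with all unspecified coordinates zero.

- On a path, start from $x_{u_k}\equiv0$ and put $x_{u_{i-1}}(t-1)=(x_{u_i}(t)-\sigma_{u_i}(t))/\lambda_i$ for $i=k,\dots,1$. Then put $e_{u_0}(t)=x_{u_0}(t)-\sigma_{u_0}(t)$.
- For $z\in Z\cap N$, put $e_z(t)=-\sigma_z(t)$.
- If $v$ lies on no path, put $x_v(t-1)=(x_v(t)-\sigma_v(t))/2$ for $t=T,\dots,1$.
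- For all other nodes, put $x_u(t)=\sigma_u(t)$.

Define $H:\mathcal W\to\mathcal W$ by $H(w)=w-L\hat h(w)$. Then $R_{f^0}\circ H=R_f$. The map $H$ preserves $Y$ and moves each coordinate by at most $n\eta<1/8$. Its derivative differs from the identity by at most $n\eta$ in operator norm. So $H$ is a diffeomorphism, and
$$
|\det DH|\ge(1-n\eta)^{3nT}\ge e^{-T/32}.
$$

The map $w\mapsto(x(0),e,R_f(w))$ is a homeomorphism that preserves Haar measure, as it is triangular with unit diagonal. Hence, for continuous $\phi$,
$$
\int\phi\,d\mathbb P_f=\lim_{s\downarrow0}\,(2s)^{-nT}\int_{\|R_f(w)\|_\infty<s}\phi(w)\,dw.
$$
Apply this to $\phi\circ H$ with $\phi\ge0$, and change variables. The result is $H_*\mathbb P_f\le e^{T/32}\,\mathbb P_{f^0}$.

If $\sum_{t<T}\mathrm{dist}(x_v(t),\psi_t)\le T/32$ at $w$, then at most $T/4$ terms are $\ge1/8$. In that case $H(w)$ lies in the event of (9). Therefore, for all measurable functions $\psi_t$ of $x_Z(0),\dots,x_Z(T)$,
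$$
\mathbb P_f\Big(\sum_{t<T}\mathrm{dist}(x_v(t),\psi_t)\le\tfrac T{32}\Big)\le e^{-3T/32}.\tag{10}
$$

*Step 3: passing to a stationary solution.* Start the chain from the uniform law. Along some subsequence of $T$, the averages of its laws at times $t<T$ converge weakly to an invariant measure. The kernel is Feller, so the averaged laws of finite windows converge to those of the corresponding stationary solution $X$.

Suppose that in almost every ergodic component of $X$, the state $X_v(0)$ is a function of $(X_Z(t))_{t\in\mathbb Z}$. Take a countable, uniformly dense family of real continuous functions of the $Z$-series, each depending on finitely many coordinates. Let $\varphi_1,\varphi_2,\dots$ be their reductions modulo 1. With $\theta$ the time shift, put
$$
\Gamma=\min_{j\le J}\frac1B\sum_{t=0}^{B-1}\mathrm{dist}\big(X_v(t),\varphi_j(\theta^tX_Z)\big).
$$
As $B\to\infty$, the $j$th average converges to the mean error of $\varphi_j$ in the ergodic component. By assumption, the infimum of these errors over $j$ is almost surely zero. So we can fix $J$, and then $B$, such that $\mathbb E\Gamma<1/200$ and $J^{1/B}\le e^{1/32}$.

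The function $\Gamma$ is continuous and depends on finitely many times. For large $T$ in the subsequence, its shifts that fit inside $[0,T]$ therefore have total expectation less than $T/200$ under $\mathbb P_f$.

Choose the best residue class of shifts modulo $B$. This gives disjoint blocks of length $B$ that cover all but a bounded number of times. Using the best $\varphi_j$ on each block has expected total error less than $T/200$. We guess $0$ at the uncovered times. By Markov's inequality, for large $T$, with probability at least $1/2$ some assignment of indices $j\le J$ to the blocks has total error at most $T/32$.

There are at most $J^{T/B}\le e^{T/32}$ assignments. By (10), this probability is at most $e^{-T/16}$, a contradiction. So in some ergodic component $X_v(0)$ is not a function of the series of $Z$, and hence not of the series of $C$. ∎

## 6 Granger causality

We now suppose that all nodes are observed. Let $\kappa_a(x)$ be the law of the next state of $a$ when its family is in state $x$. For noiseless $a$ this is the point mass at $f_a(x)$. In every stationary solution, $\kappa_a(X_{\mathrm{fa}(a)}(0))$ is the conditional law of $X_a(1)$ given $(X(t))_{t\le0}$.

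**Lemma 6.1.** *Let the noise be bounded and let $a$ be noisy. For typical $f$, every $\kappa_a(x)$ is non-atomic, and $x\mapsto\kappa_a(x)$ is injective.*

*Proof.* If $\kappa_a(x)$ has an atom at $y$, then almost surely $f_a(x,E_a(t))=y$ for infinitely many $t$. This gives infinitely many admissible evaluations with at most $n+1$ values, which is impossible for $f\in\mathcal F_0$.

For injectivity we apply Lemma 3.1, with at most $2n$ unknowns $(x,x')$, to
$$
\Phi_i=\int\big(\sin(2\pi i f_a(x,e))-\sin(2\pi i f_a(x',e))\big)\rho_a(e)\,de,\qquad i=1,\dots,2n+1.
$$
The required derivatives exist and are continuous because $\rho_a$ has compact support. It remains to show that for $f\in\mathcal F_0$, every zero with $x\ne x'$ is regular.

Consider directions $h$ with $h_a(x',\cdot)=0$ and $h_a(x,\cdot)$ an arbitrary smooth function. If $\partial_f\Phi$ were not onto, there would be a non-zero trigonometric polynomial $p$ such that
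$$
\int p(f_a(x,e))\,h_a(x,e)\,\rho_a(e)\,de=0
$$
for all these directions. Then $\kappa_a(x)$ would be concentrated on the countably many zeros of $p$, although it is non-atomic. ∎

### 6.1 Conditioning on the whole past

For $b\ne a$, we say that $b$ *Granger-causes* $a$ if $X_a(1)$ and $(X_b(t))_{t\le0}$ are conditionally dependent given $(X_{V\setminus b}(t))_{t\le0}$. Equivalently, $\kappa_a(X_{\mathrm{fa}(a)}(0))$ is not almost surely a function of $(X_{V\setminus b}(t))_{t\le0}$. This can only happen if $b\to a$ is an edge.

**Theorem 6.2.** *Let $b\to a$ be an edge of $G$.*

*a) Suppose that $b$ is noisy and the noise is bounded. For typical $f$, $b$ Granger-causes $a$ in every stationary solution.*

*b) Suppose that $b$ is noiseless and has a noiseless child. For typical $f$, $b$ Granger-causes no node in any stationary solution.*

*c) Suppose that $b$ is noiseless and all its children are noisy, and let $\mathbb X=\mathbb T$ with uniform noise. On one non-empty open subset of $\mathcal F$, $b$ Granger-causes $a$ in no stationary solution. For typical $f$ in another, it does so in some ergodic stationary solution.*

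*Proof.* a) Let $f\in\mathcal F_0$ satisfy Lemma 6.1 at all noisy nodes, and suppose that $b$ does not Granger-cause $a$. The noise $E_b(0)$ is independent of the pair consisting of $(X(t))_{t<0}$ and $X_{V\setminus b}(0)$. By Fubini's theorem there are states $u$ of $\mathrm{fa}(b)$ and $x$ of $\mathrm{fa}(a)\setminus b$ such that
$$
e\mapsto\kappa_a\big(f_b(u,e),x\big)
$$
is $\rho_b$-almost surely constant.

If $a$ is noisy, then $\kappa_a$ is injective. So $\kappa_b(u)$ is a point mass, contrary to Lemma 6.1.

If $a$ is noiseless, take $k>2n$ independent noise entries at $b$. Almost surely they give $k$ distinct outputs $f_b(u,e)$, all of which $f_a(\cdot,x)$ maps to the same point. These are $2k$ admissible evaluations with at most $k+2n$ values, contrary to (3).

b) Let $q$ be a noiseless child of $b$. The set $R=\{b,q\}$ violates (2) for $Z=V\setminus b$, so $[V\setminus b]=V$. By Theorem 5.1 a), each $X_b(t)$ is a function of $X_{V\setminus b}(t),X_{V\setminus b}(t+1),X_{V\setminus b}(t+2)$.

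Thus $(X_{V\setminus b}(t))_{t\le0}$ determines $X_b(t)$ for $t\le-2$. Since $b$ is noiseless, (1) then determines $X_b(-1)$ and $X_b(0)$ as well.

c) If $f_b$ is $C^1$-close to a constant, it is a uniform contraction in $x_b$. Iterating it from the remote past expresses $X_b(0)$ as a function of the past of its parents. This gives the first open set.

The set $V\setminus b$ has no entrances, so $b\notin[V\setminus b]$. Theorem 5.1 b) gives an open set of $f$ with ergodic solutions in which $X_b(0)$ is not a function of the other series. For typical $f$ the map $\kappa_a$ is injective, so $\kappa_a(X_{\mathrm{fa}(a)}(0))$ is not such a function either. ∎

Consequently, on the circle with uniform noise, Granger causality typically returns $G$ in all ergodic stationary solutions if and only if every node with a child is noisy.

### 6.2 Conditioning on a single time step

A much weaker condition suffices if only the present state is conditioned on.

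**Theorem 6.3.** *Suppose that $r\ge2$, that the noise is bounded, and that every node has a noisy ancestor. For typical $f$, in every stationary solution, $X(0)$ has a density, and for all $b\ne a$*
$$
b\notin\mathrm{pa}(a)\iff X_a(1)\perp\!\!\!\perp X_b(0)\mid X_{V\setminus b}(0).
$$

*Proof.* Let $f\in\mathcal F_0$. If $X_v(s)=X_v(t)$, then by Lemma 5.3 (i) the evaluations at $v$ at these two times coincide. The same then holds at the parents of $v$, and eventually at a noisy ancestor, which forces $s=t$. So almost surely no node repeats a state.

Let $T=n^2$. Along a trajectory, the entries of the Jacobian of $x(T)$ with respect to $e(1),\dots,e(T)$ are polynomials in the gradients of the $f_v$ at the $T$ successive arguments. Regard the entries of these gradients as independent variables. We claim that some $n\times n$ minor $p$ is a non-zero polynomial. This is a time-varying instance of structural controllability (Lin, 1974).

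Order the nodes $v_1,\dots,v_n$ by decreasing distance from $N$. During the $i$th block of $n$ steps, route one noise entry along a shortest path to $v_i$. Then keep it at $v_i$ until time $T$, using the dependence of $v_i$ on itself. The path avoids $v_1,\dots,v_{i-1}$, so no two routes occupy the same node at the same time. Setting the gradient entries along the routes to 1, and all others to 0, gives a Jacobian of rank $n$. This proves the claim.

Call a stretch of $T$ steps *bad* if $p$ vanishes at its gradients. At any zero of $p$, some iterated partial derivative of $p$, possibly $p$ itself, vanishes and has non-zero gradient.

Fix a window of $S$ steps, $n+1$ disjoint stretches in it, and one such derivative for each stretch. Apply Lemma 3.1 with the $n(S+1)$ states as unknowns and the noise entries as $w$. The equations are the $nS$ equations (1) and the vanishing of the $n+1$ chosen polynomials. They are $C^1$ because $r\ge2$. A zero is regular if no node repeats a state and the chosen polynomials have non-zero gradients. This is because the values and gradients of $h_v$ can be prescribed freely at distinct points.

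There are countably many such choices. So for typical $f$, a stationary solution almost surely has at most $n$ disjoint bad stretches. The starting times of bad stretches then form a finite stationary random set, which is almost surely empty. Given $X(0)$, the state $X(T)$ is therefore the image of an absolutely continuous noise vector under a map that is almost surely a submersion at that vector. Hence $X(T)$ has a density, and so does $X(0)$.

The implication from left to right follows from (1). Conversely, let $b\in\mathrm{pa}(a)$, and suppose that the conditional independence holds. Then $\kappa_a(X_{\mathrm{fa}(a)}(0))$ is a function of $X_{V\setminus b}(0)$. Since $X(0)$ has a density, the triples $(x,y,y')$ with $\kappa_a(y,x)=\kappa_a(y',x)$ form a set of positive Lebesgue measure. Here $y,y'$ are states of $b$, and $x$ is a state of $\mathrm{fa}(a)\setminus b$.

For noisy $a$, Lemma 6.1 excludes this for typical $f$. For noiseless $a$ it is excluded by Lemma 3.1, applied with $k=0$, $w=(x,y,y')$ and $\Phi=f_a(y,x)-f_a(y',x)$. ∎

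## 7 Discussion

For the networks (1) and typical mechanisms, we have obtained the following.

- **Reconstruction.**
  - A node with $d$ ancestors, none of them noisy, determines their current state from $2d+1$ observations, on every trajectory (Theorem 4.1).
  - A set $C$ determines $[C]$ almost surely in every stationary solution. On the circle with uniform noise, no larger set has this property (Theorem 5.1).
- **Faithfulness.**
  - Granger causality detects the edges out of noisy nodes if the noise is bounded. It misses the edges out of noiseless nodes with a noiseless child (Theorem 6.2).
  - One-step conditional independence identifies $G$ if $r\ge2$, the noise is bounded and noise reaches every node (Theorem 6.3).

In each case one typical set of mechanisms works for all stationary solutions. No assumption of hyperbolicity, mixing or uniqueness of the invariant measure is needed.

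### 7.1 Implications for causal discovery

Theorem 4.1 supplies the genericity statement on which cross mapping relies in noiseless discrete-time networks. Corollary 5.2 marks its limit. A single noisy ancestor of the observed node removes the guarantee for every other node, including its noiseless causes. The guarantee can be restored by observing more effects, and the closure says which ones suffice.

Successful reconstruction does not by itself establish causation. A driven node can be a function of the past of its driver, as in the first part of Theorem 6.2 c). This is generalised synchronisation (Rulkov et al., 1995).

For constraint-based methods, conditioning on a longer past is not harmless. Consider $u\to b\to a$, with $C^2$ mechanisms and bounded noise at $u$ only. Typically the stationary state has a density, so no deterministic relation is visible within one time slice. Conditioning on one step finds both edges. Conditioning on the whole past loses $b\to a$, and by the proof of Theorem 6.2 b), three time slices are already enough to lose it.

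### 7.2 Concluding remarks

Our results concern exact distributions. With noise the reconstruction map is only shown to be measurable, and we give no rates or guarantees under measurement error.

The converse in Theorem 5.1 b) uses expanding maps of the circle, and we have not proved it on the line. The counting arguments use that every node depends on its own state.

Two further questions remain open. One is whether the delay map of Theorem 4.1 is typically an immersion when the update map is a diffeomorphism. The other is to classify the typical Granger relations when some nodes are hidden.
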